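\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\Sch}{{\mathbb S}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ini}{in}

\title{Bounded invariants of mixture models with known components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study mixtures of $r$ independence models and $k$ known tables,
a class which contains the common-diagonal-effect mixture model.
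For $m$-way tables we prove that the ideal of invariants is
generated in bounded degree and on subtables of bounded size. The
bounds depend only on $m$, $r$ and $k$, and not on the size of the
table or on the known tables. The syzygies of each order also have
bounded degree. The same holds for every model built by tensor
operations from finitely many unknown vectors and scalars and
finitely many arbitrary known tensors. For the corresponding toric
models there is no such bound.
\end{abstract}

\section{Introduction} \label{intro}

The joint distribution of $m$ categorical variables is a
probability table of some format $n_1\times\cdots\times n_m$, and
a statistical model is a set of such tables. In Algebraic
Statistics a model is studied through its invariants, the
polynomials which vanish on it, see \cite{PS}. Most models exist
in every format, and a basic question is whether the invariants of
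small tables account for those of all tables. For the independence
model they do, since its ideal is generated by $2\times2$ minors.

Bocci, Carlini and Rapallo \cite{BCR} met this question for the
common-diagonal-effect model, the mixture of an independence model
with the uniform distribution on the diagonal of a square table.
They found five families of invariants and conjectured that these
define the model in every size. They also proposed to study
multi-way and non-square tables, see also \cite{BR}. All these are
mixtures of $r$ independence models with $k$ known tables. The
known tables may describe agreement, near agreement, an effect on
any set of cells, or a known source of contamination.
Geometrically, one projects a secant variety of a Segre variety
from an arbitrary linear space spanned by $k$ points.

For $k=0$ much is known. Equations are inherited from small
formats \cite{LM}, syzygies are studied in \cite{Sn13} and, for
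symmetric tensors, in \cite{Sam}, and there is a set-theoretic
degree bound which does not depend on $m$ \cite{DK}. General
finiteness theorems are proved in \cite{Dr} for closed sets of
tensors and in \cite{NSS} for ideals of matrices. All of them need
the action of large general linear groups, which known tables
destroy. Treating the known tables as further variables restores
the action, but the invariants do not then specialize correctly,
see Example \ref{hyper}. The case $r=k=1$ belongs to the theory of
projections from a point of varieties with linear syzygies, see
\cite{AK}. In another direction, the solution of Stillman's
conjecture by Ananyan and Hochster \cite{AH} needs no symmetry,
but it concerns a bounded number of polynomials. Here the numbers
of parameters and of equations both grow with the table.

Our aim is to answer the question for all $m$, $r$ and $k$ and for
all known tables. We prove that the ideal is generated by
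invariants of bounded degree supported on subtables of bounded
size, and that the syzygies of each order have bounded degree. We
also show that, when the known tables are far from having low
rank, the numbers of minimal invariants and syzygies do not depend
on them at all. These results follow from a theorem of Stillman
type for implicitization, which applies to covariance models and
to moment varieties as well.

The proof uses several earlier ideas. The replacement of arbitrary
tensors by regular ones comes from \cite{AH}. The flatness of the
map which restricts a polynomial of high rank to small subspaces
appears in \cite{KZ}. For one non-degenerate bilinear form,
separation of variables in the sense of \cite{Ko} is used in
\cite{SSW} to specialize representations of classical groups, and
representations attached to generic tensors of infinite size are
studied in \cite{Sn21}. The step we add is to express the
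coordinate ring of the model and its Koszul homology, in all
degrees at once, through modules which depend neither on the known
tensors nor on the format.

Section \ref{recalls} collects the tools. In Section \ref{models}
we define the models, state the main theorems and compare them
with the toric case. Section \ref{regular} treats regular known
tensors and Section \ref{arbitrary} treats arbitrary ones. In
Section \ref{common} we return to diagonal effects.

Some problems remain open. We do not determine the best bounds,
nor whether they can be chosen independently of $m$. Moreover, our
results concern the equations of the models and not the
inequalities due to non-negativity.

\section{Basic facts on invariants and polynomial functors} \label{recalls}

We work over $\C$. Let $W$ be a finite-dimensional vector space
and $\M\subseteq W^*$. The \emph{ideal of invariants} of $\M$ is
the ideal $\I$ of $S=\Sym W$ generated by the homogeneous
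polynomials vanishing on $\M$. For a set of probability tables,
the full vanishing ideal is obtained by adding the equation saying
that the entries sum to $1$.

Put $A=S/\I$. The Betti number
$\beta_{i,j}=\dim\mathrm{Tor}_i^S(A,\C)_j$ counts the minimal
generators of $\I$ of degree $j$ for $i=1$, the minimal relations
among them for $i=2$, and so on. The number $\beta_{i,i+d}$ is the
dimension of the homology of the Koszul complex
\begin{equation} \label{koszul}
\Lambda^{i+1}W\otimes A_{d-1}\longrightarrow \Lambda^{i}W\otimes
A_{d}\longrightarrow\Lambda^{i-1}W\otimes A_{d+1}\, .
\end{equation}

We use two known theorems. The first one consists of the classical
degree bounds for elimination and for syzygies.

\begin{theorem}[see \cite{Se} and \cite{BM}] \label{classical}
If $\M$ is the image of a polynomial map $\C^a\to\C^b$ of degree
at most $e$, then $\beta_{i,j}=0$ for all $j$ larger than a
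constant depending only on $a$, $b$ and $e$.
\end{theorem}

Recall that $\kappa$ homogeneous polynomials of positive degree
form a regular sequence if and only if their zero set has
codimension $\kappa$. By a \emph{product} we mean a product of two
homogeneous polynomials of positive degree. The zero polynomial is
the sum of no products.

\begin{theorem}[\cite{AH}, Theorem A; see also \cite{ESS}] \label{AHthm}
For all $\kappa$ and $\delta$ there is $L$ with the following
property. Let $g_1,\ldots,g_\kappa$ be homogeneous polynomials of
degrees between $1$ and $\delta$, in any number of variables,
which do not form a regular sequence. Then some linear combination
of $g_i$'s of a common degree, with coefficients not all zero, is
a sum of at most $L$ products.
\end{theorem}

\begin{lemma} \label{variables}
Let $g_1,\ldots,g_\kappa$ be homogeneous of degrees between $1$
and $\delta$.
\begin{itemize}
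\item[(a)] If they form a regular sequence after some variables
are set to zero, then they form a regular sequence.
\item[(b)] If they form a regular sequence, they still do so after
all but at most $\kappa\delta^\kappa$ suitable variables are set
to zero.
\end{itemize}
\end{lemma}
\begin{proof}
The codimension of a cone is at least the codimension, inside a
linear subspace, of its intersection with that subspace. This
gives (a).

For (b), let $n$ be the number of variables and let $b$ be an
$n\times\kappa$ matrix of indeterminates. The resultant of
$g_1\circ b,\ldots,g_\kappa\circ b$ is a polynomial in $b$ of
degree $\kappa\prod_i\deg g_i$. It is non-zero exactly when some
$\kappa$-dimensional subspace meets the zero set only at the
origin, that is, when the sequence is regular. Choose a monomial
which occurs in it. This monomial involves at most
$\kappa\delta^\kappa$ rows of $b$, and the resultant stays
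non-zero when the other rows are set to zero.
\end{proof}

Fix $m$. From now on $V=(V_1,\ldots,V_m)$ is a tuple of vector
spaces of dimensions $n=(n_1,\ldots,n_m)$, and a linear map
$a:V'\to V$ is a tuple of linear maps $a_j:V_j'\to V_j$. For a
tuple of partitions $\mu=(\mu^1,\ldots,\mu^m)$ we have the Schur
functor $\Sch_\mu(V)=\bigotimes_j\Sch_{\mu^j}(V_j)$. Its degree is
$|\mu|=\sum_j|\mu^j|$, and its \emph{height} is the largest number
of rows of a partition $\mu^j$. A \emph{polynomial functor} $F$ is
a finite direct sum of Schur functors, and $\deg F$ and $\hgt F$
are the largest degree and height of a summand. We write $a^*$ for
the transpose of $F(a)$, so that $a^*$ pulls a tensor in $F(V)^*$
back to $F(V')^*$.

The following facts can be found in \cite{We}, Chapter 2.
\begin{itemize}
\item[(F1)] Each $\Sch_\mu$ is a direct summand of
$V\mapsto\bigotimes_jV_j^{\otimes|\mu^j|}$, and $\dim\Sch_\mu(V)$
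is a polynomial in $n$.
\item[(F2)] Let $E=(\C^c,\ldots,\C^c)$. The $\Sch_\mu(E)$ of height
at most $c$ are pairwise non-isomorphic irreducible representations
of the reductive group $G=\mathrm{GL}_c^m$, and the others are
zero.
\item[(F3)] The coordinate ring of $\Hom(E,V)$ is
$\bigoplus_\mu\Sch_\mu(E)\otimes\Sch_\mu(V)^*$.
\item[(F4)] If $\Sch_\nu$ occurs in $\Sch_\lambda\otimes\Sch_\mu$,
then $\mu^j\subseteq\nu^j$ for all $j$, and
$\hgt\Sch_\nu\le\hgt\Sch_\lambda+\hgt\Sch_\mu$.
\end{itemize}

\section{Mixture models with known components} \label{models}

\begin{definition} \label{mixdef}
Let $D_1,\ldots,D_k$ be probability tables of format
$n_1\times\cdots\times n_m$. The mixture model
$\M_r(D_1,\ldots,D_k)$ is the set of tables
\begin{equation}
P=\sum_{h=1}^r\alpha_h\,u_{1,h}\otimes\cdots\otimes u_{m,h}
+\sum_{i=1}^k\alpha_{r+i}D_i\, ,
\end{equation}
where the $u_{j,h}$ and $(\alpha_1,\ldots,\alpha_{r+k})$ are
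probability vectors.
\end{definition}

\begin{theorem} \label{main}
For all $m$, $r$, $k$ and $q\ge1$ there is $N$ such that the
following holds for $\M_r(D_1,\ldots,D_k)$, for every format and
every choice of $D_1,\ldots,D_k$.
\begin{itemize}
\item[(a)] The ideal of invariants is generated by polynomials of
degree at most $N$, each of which involves only the cells of a
subtable with at most $N$ levels.
\item[(b)] $\beta_{i,j}=0$ for $i\le q$ and $j>N$.
\item[(c)] The array $(\beta_{i,j})_{i\le q,\,j\le N}$ is the value
at $(n_1,\ldots,n_m)$ of an array of polynomials taken from a
finite list. The list is independent of the format and of the
known tables.
\end{itemize}
\end{theorem}

In particular, membership in the Zariski closure of the cone over
the model can be tested on subtables of bounded size.

As in \cite{BCR}, a common effect on a set $\Omega$ of cells can
be encoded in two ways. The mixture form is $\M_1(D)$ with $D$
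uniform on $\Omega$. In the toric form one has
$p_{i,j}=x_iy_j\gamma$ on $\Omega$ and $p_{i,j}=x_iy_j$ elsewhere.
The toric form has binomial invariants, but the familiar example
of a long cycle shows that their degree is not bounded.

\begin{proposition}
For every $I\ge3$ there is a set $\Omega$ of cells of the
$I\times I$ table such that the ideal of the toric form is not
generated in degrees less than $I$.
\end{proposition}
\begin{proof}
Let $\Omega$ consist of all cells except $(i,i)$ and $(i,i+1)$,
with indices modulo $I$. Then $g=\prod_ip_{i,i}-\prod_ip_{i,i+1}$
is an invariant. Taking $\gamma=0$, we see that setting the
variables of $\Omega$ to zero sends each invariant to a relation
among the monomials $x_iy_i$ and $x_iy_{i+1}$. Such a relation is
a multiple of $g$. Thus the substitution kills the invariants of
degree less than $I$, while it fixes $g$.
\end{proof}

\begin{example} \label{hyper}
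The bound in Theorem \ref{main} must depend on both $r$ and $k$.
Take square tables of size $r+b$ with $b\ge2$, and $k=b^2-1$
general known tables. The matrices of rank at most $r$ have
codimension $b^2$, so their general projection is a hypersurface
of the same degree. Hence the ideal has one generator, of degree
\begin{equation*}
\prod_{i=0}^{b-1}\binom{r+b+i}{r}\Big/\binom{r+i}{r}\, ,
\end{equation*}
see \cite{Ha}, Lectures 18 and 19. This is a polynomial of degree
$k+1$ in $r$, and it equals $\binom{2b}{b}$ for $r=1$. For
$3\times3$ tables with $r=1$ and $k=3$ we get a sextic. If instead
the known tables are the three diagonal cells, we get the
diagonal-effect model of \cite{BCR}, which has a cubic invariant.
So the invariants of a given model need not come from those of the
general one.
\end{example}

We prove Theorem \ref{main} for a much larger class of models.

\begin{definition} \label{template}
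Let $K$ and $W$ be polynomial functors, where $K$ has no summand
of degree $0$. A \emph{template} of type $(K,W,s,r,e)$ is a family
of polynomial maps
\begin{equation*}
\Phi_V:\ \C^s\times(V_1^*\oplus\cdots\oplus V_m^*)^r\times
K(V)^*\longrightarrow W(V)^*\, ,
\end{equation*}
of degree at most $e$ in the first two arguments together, such
that
\begin{equation} \label{natural}
a^*\Phi_V(t,\ell,f)=\Phi_{V'}(t,a^*\ell,a^*f)
\end{equation}
for all linear maps $a:V'\to V$. For $f\in K(V)^*$, the model
$\M(f)$ is the set of all $\Phi_V(t,\ell,f)$ as $t$ and $\ell$
vary. Its ideal of invariants is denoted by $\I(f)$.
\end{definition}

Thus $t$ and $\ell$ are unknown scalars and vectors, and $f$ is a
tuple of known tensors. Any expression made of tensor products,
permutations of factors from the same space and linear
combinations satisfies Equation \eqref{natural}.

Fix bases of the $V_j$, and call the basis vectors \emph{levels}.
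A set $\Gamma$ of levels spans a tuple $V_\Gamma$ of coordinate
subspaces, and we write $f|_\Gamma$ for the pull-back of $f$ to
$V_\Gamma$. By Equation \eqref{natural}, restriction maps $\M(f)$
onto $\M(f|_\Gamma)$. Therefore
\begin{equation} \label{subtable}
\I(f|_\Gamma)=\I(f)\cap\Sym W(V_\Gamma)\, .
\end{equation}

\begin{theorem} \label{general}
For every type $(K,W,s,r,e)$ and every $q\ge1$ there are a number
$N$ and a finite list of arrays of polynomials such that, for
every template of this type, every $V$ and every $f\in K(V)^*$:
\begin{itemize}
\item[(a)] $\I(f)$ is generated by the elements of degree at most
$N$ of the ideals $\I(f|_\Gamma)$ with $|\Gamma|\le N$;
\item[(b)] $\beta_{i,j}=0$ for $i\le q$ and $j>N$;
\item[(c)] $(\beta_{i,j})_{i\le q,\,j\le N}$ is the value at $n$ of
an array in the list.
\end{itemize}
\end{theorem}

Theorem \ref{main} is the case $W(V)=V_1\otimes\cdots\otimes V_m$,
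$K=W^{\oplus k}$ and
\begin{equation} \label{mixtemplate}
\Phi(t,\ell,D)=\sum_{h=1}^r\ell_{1,h}\otimes\cdots\otimes\ell_{m,h}
+\sum_{i=1}^kt_iD_i\, .
\end{equation}
Indeed, the cone over the model of Definition \ref{mixdef} is the
image of the non-negative real parameters, which are Zariski
dense. So the two models have the same ideal of invariants.

\begin{example}
Take $m=1$. The template $\sum_h\ell_h^2+\sum_it_if_i$, with known
quadratic forms $f_i$, describes covariance matrices with $r$
factors and $k$ known variance components. Next, let $Z$ be any
random vector with known moment forms
$f_i(x)={\mathbb E}\langle Z,x\rangle^i$ for $i\le\delta$, where
$f_0=1$. A mixture of $r$ translated and rescaled copies of $Z$
has moment forms
\begin{equation*}
\sum_{h=1}^r\alpha_h\sum_{i=0}^d\binom di\sigma_h^i\,
\ell_h^{d-i}f_i\, ,\qquad 0\le d\le\delta\, .
\end{equation*}
Hence its moment variety has ideal generated in a degree bounded
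in terms of $r$ and $\delta$, for every dimension and every law of
$Z$.
\end{example}

\section{A geometric description of the regular case} \label{regular}

In this section we fix $K$ and an integer $c$, and we let $E$ and
$G$ be as in (F2). A tensor $f\in K(V)^*$ defines the
$G$-equivariant map
\begin{equation} \label{restriction}
\Hom(E,V)\longrightarrow K(E)^*\, ,\qquad a\longmapsto a^*f\, .
\end{equation}
Let $Q$ and $\OO=\Sym K(E)$ be the coordinate rings of the source
and of the target. The induced homomorphism $\OO\to Q$ sends
$\omega\in K(E)$ to the polynomial $g_\omega(a)=f(K(a)\omega)$. If
$\omega$ lies in the part of $K$ of degree $d$, then $g_\omega$ is
homogeneous of degree $d$.

\begin{definition}
The tensor $f$ is \emph{$c$-regular} if the $g_\omega$ form a
regular sequence when $\omega$ runs over a homogeneous basis of
$K(E)$.
\end{definition}

Suppose that $f$ is $c$-regular, and let $H$ be a $G$-stable
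complement in $Q$ of the ideal generated by the $g_\omega$. It is
graded, because $G$ contains the scalars. A polynomial ring is
free over the subring generated by a homogeneous regular sequence,
so multiplication gives an isomorphism
\begin{equation} \label{separation}
H\otimes\OO\cong Q\, .
\end{equation}
By (F3), $H$ is a sum of representations $\Sch_\mu(E)$. The
character of $\OO$ is a power series with constant term $1$, so
\eqref{separation} determines the character of $H$. More
precisely, the multiplicity of $\Sch_\mu(E)$ in $H$ is a linear
combination of the numbers $\dim\Sch_\nu(V)$ with $|\nu|\le|\mu|$,
whose coefficients depend only on $K$, $c$ and $\mu$. This
multiplicity is therefore a polynomial $h_\mu(n)$ which does not
depend on $f$.

By a \emph{module} we mean an $\OO$-module with a compatible
rational action of $G$. For a module $M$ we put
\begin{equation*}
\Psi_f(M)=(Q\otimes_\OO M)^G\cong(H\otimes M)^G\, .
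\end{equation*}
The functor $\Psi_f$ is exact, since $Q$ is free over $\OO$ and
$G$ is reductive. If $[M:\mu]$ is the multiplicity of
$\Sch_\mu(E)^*$ in $M$, then
\begin{equation} \label{dimension}
\dim\Psi_f(M)=\sum_\mu[M:\mu]\,h_\mu(n)\, .
\end{equation}

Let $F$ be a polynomial functor of height at most $c$, and put
$\widetilde F=\OO\otimes F(E)^*$. Then $\Psi_f(\widetilde F)$ is
the space of equivariant polynomial maps $\Hom(E,V)\to F(E)^*$. By
(F2) and (F3), each of these is $a\mapsto a^*\xi$ for a unique
$\xi\in F(V)^*$. We thus identify
\begin{equation} \label{identify}
\Psi_f(\widetilde F)=F(V)^*\, .
\end{equation}

\begin{lemma} \label{finite}
The sum $\sum_\mu[\widetilde F:\mu]$ is finite, and only $\mu$
with $\hgt\Sch_\mu\le\hgt F$ contribute to it.
\end{lemma}
\begin{proof}
We may take $F=\Sch_\nu$. Then $[\widetilde F:\mu]$ is the
multiplicity of $\Sch_\nu(E)$ in $\OO\otimes\Sch_\mu(E)$. By (F4)
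it vanishes unless $\mu^j\subseteq\nu^j$ for all $j$. It is finite
because $K$ has no summand of degree $0$.
\end{proof}

A \emph{natural map} $\varphi:F\to F'$ is a family of linear maps
$\varphi_f:F(V)\to F'(V)$, given for all $V$ and all
$f\in K(V)^*$, which depend polynomially on $f$ and satisfy
\begin{equation} \label{natmap}
\varphi_f\circ F(a)=F'(a)\circ\varphi_{a^*f}
\end{equation}
for all $a:V'\to V$. Suppose that $F$ and $F'$ have height at most
$c$. The transposes of the maps $\varphi_g$, for $g\in K(E)^*$,
form a matrix with entries in $\OO$. By Equation \eqref{natmap} it
is equivariant, so it is a map of modules
$\widetilde\varphi:\widetilde{F'}\to\widetilde F$. The same
equation gives
$\varphi_{a^*f}^{\,t}(a^*\xi)=a^*(\varphi_f^{\,t}\xi)$. Under the
identification \eqref{identify}, this says that
\begin{equation} \label{transpose}
\Psi_f(\widetilde\varphi)=\varphi_f^{\,t}\, .
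\end{equation}

\begin{definition}
Let $\hgt F\le c$. A family of subspaces $U_f\subseteq F(V)$, given
for all $V$ and all $c$-regular $f$, is \emph{uniform} if there is
one submodule ${\mathcal U}\subseteq\widetilde F$ such that
$U_f^\perp=\Psi_f({\mathcal U})$ for all these $V$ and $f$.
\end{definition}

\begin{proposition} \label{closure}
For functors of height at most $c$:
\begin{itemize}
\item[(a)] the families $0$ and $F$ are uniform, and so is the
intersection of two uniform families;
\item[(b)] images and inverse images of uniform families under
natural maps are uniform;
\item[(c)] if $U\subseteq F$ is uniform and $\hgt F_1+\hgt F\le c$,
then $F_1\otimes U\subseteq F_1\otimes F$ is uniform.
\end{itemize}
\end{proposition}
\begin{proof}
The families $0$ and $F$ correspond to the submodules
$\widetilde F$ and $0$. An exact functor commutes with sums,
images and inverse images of submodules. So (a) and (b) follow
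from Equation \eqref{transpose} and the identities
\begin{gather*}
(U\cap U')^\perp=U^\perp+U'^\perp\, ,\qquad
(\varphi U)^\perp=(\varphi^t)^{-1}(U^\perp)\, ,\\
(\varphi^{-1}U')^\perp=\varphi^t(U'^\perp)\, .
\end{gather*}

For (c), consider the sum of all subrepresentations of
${\mathcal U}$ of the form $\Sch_\mu(E)^*$. By Lemma \ref{finite}
it is isomorphic to $F_2(E)^*$ for a polynomial functor $F_2$ with
$\hgt F_2\le\hgt F$. Its inclusion extends to a map of modules
$\pi:\widetilde{F_2}\to\widetilde F$ with image in ${\mathcal U}$.
No $\Sch_\mu(E)^*$ occurs in ${\mathcal U}/\mathrm{im}\,\pi$, so
$\Psi_f$ kills this quotient by Equation \eqref{dimension}. Hence
$U_f^\perp$ is the image of $\Psi_f(\pi):F_2(V)^*\to F(V)^*$.

Tensoring $\pi$ with $F_1(E)^*$ gives a map of modules
\begin{equation*}
1\otimes\pi:\ \widetilde{F_1\otimes F_2}\longrightarrow
\widetilde{F_1\otimes F}\, .
\end{equation*}
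Both functors have height at most $c$, so \eqref{identify} applies
to them. Since $a^*(\xi_1\otimes\xi_2)=a^*\xi_1\otimes a^*\xi_2$,
we have $\Psi_f(1\otimes\pi)=1\otimes\Psi_f(\pi)$. Thus $\Psi_f$
sends the image of $1\otimes\pi$ to
$F_1(V)^*\otimes U_f^\perp=(F_1(V)\otimes U_f)^\perp$.
\end{proof}

We now apply this to the models. The functors $\Sym^dW$ have
unbounded height, so we cannot work with the ideal itself. We work
instead with the coordinate ring, inside the ring of parameters,
and we build it one degree at a time. In this way a single value
of $c$ serves for all degrees.

\begin{theorem} \label{universal}
Fix a template of type $(K,W,s,r,e)$, and let
$c\ge r+(q+1)\hgt W$.
\begin{itemize}
\item[(a)] For $c$-regular $f$, the dimension of $\I(f)_d$ depends
only on $d$ and $n$.
\item[(b)] There are integers $b_{i,j,\mu}\ge0$, independent of
$V$ and $f$, such that
\begin{equation} \label{betti}
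\beta_{i,j}(\M(f))=\sum_\mu b_{i,j,\mu}\,h_\mu(n)
\end{equation}
for all $i\le q$, all $j$ and all $c$-regular $f$. For given $i$
and $j$, the family $(b_{i,j,\mu})_\mu$ has finite support and
lies in a finite set determined by $c$ and the type.
\end{itemize}
\end{theorem}
\begin{proof}
Let $T_d(V)$ be the space of polynomials in $(t,\ell)$ of degree
at most $de$. It is a polynomial functor, of height at most $r$ by
(F3). Define
\begin{equation*}
\theta_f:W(V)\otimes T_d(V)\to T_{d+1}(V)\, ,\qquad
w\otimes g\mapsto\langle w,\Phi_V(t,\ell,f)\rangle\,g\, .
\end{equation*}
By Equation \eqref{natural}, $\theta$ is a natural map.
Substituting $\Phi_V$ into a polynomial identifies the degree $d$
part of $\Sym W(V)/\I(f)$ with a subspace $A_d\subseteq T_d(V)$,
and
\begin{equation*}
A_0=T_0\, ,\qquad A_{d+1}=\theta(W\otimes A_d)\, .
\end{equation*}
By Proposition \ref{closure} and induction, every $A_d$ is
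uniform. Equation \eqref{dimension} now gives (a).

The maps in \eqref{koszul} are restrictions of the natural maps
$\partial:\Lambda^iW\otimes T_d\to\Lambda^{i-1}W\otimes T_{d+1}$
obtained from $\Lambda^iW\to\Lambda^{i-1}W\otimes W$ and $\theta$.
For $i\le q+1$ we have $\hgt\Lambda^iW+\hgt T_d\le c$. Hence, for
$i\le q$, Proposition \ref{closure} shows that the cycles and the
boundaries
\begin{equation*}
Z=(\Lambda^iW\otimes A_d)\cap\ker\partial\, ,\qquad
B=\partial(\Lambda^{i+1}W\otimes A_{d-1})
\end{equation*}
are uniform in $F=\Lambda^iW\otimes T_d$. Let ${\mathcal Z}$ and
${\mathcal B}$ be corresponding submodules of $\widetilde F$, and
put $M=({\mathcal B}+{\mathcal Z})/{\mathcal Z}$. As
$Z^\perp\subseteq B^\perp$, exactness gives
\begin{equation*}
\Psi_f(M)=B^\perp/Z^\perp\cong(Z/B)^*\, .
\end{equation*}
So \eqref{betti} holds with $b_{i,i+d,\mu}=[M:\mu]$, and with
$b_{i,j,\mu}=0$ for $j<i$. The last assertion follows from
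$[M:\mu]\le[\widetilde F:\mu]$ and Lemma \ref{finite}.
\end{proof}

\section{Models with arbitrary known components} \label{arbitrary}

We first express any tensor through a regular one, following the
method of \cite{AH}.

\begin{proposition} \label{regularize}
Let $K$ have no summand of degree $0$, and let $c\ge\deg K$. There
is a finite set ${\mathcal L}$ of polynomial functors, without
summands of degree $0$, with the following property. For every $V$
and $f\in K(V)^*$ there are $K'\in{\mathcal L}$, a $c$-regular
$f'\in K'(V)^*$, and a family of polynomial maps
$\psi:K'(\cdot)^*\to K(\cdot)^*$ commuting with all pull-backs,
such that $f=\psi(f')$.
\end{proposition}
\begin{proof}
Associate to $K$ the numbers of its summands of degrees
$c,c-1,\ldots,1$. We use induction on this vector in the
lexicographic order, which is a well-order. If $f$ is $c$-regular,
as is always the case for $K=0$, we take $K'=K$.

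Suppose that $f$ is not $c$-regular, and put $\kappa=\dim K(E)$.
By Theorem \ref{AHthm} there is a non-zero homogeneous
$\omega\in K(E)$ such that $g_\omega$ is a sum of at most $L$
products, where $L$ depends only on $K$ and $c$. Every $\omega'$
in the subrepresentation generated by $\omega$ is a linear
combination of at most $\kappa$ translates of $\omega$. So
$g_{\omega'}$ is a sum of at most $\kappa L$ products. By (F2),
this subrepresentation contains $K_1(E)$ for some decomposition
$K=K_1\oplus K_2$ with $K_1\cong\Sch_\mu$. Write $f=(f_1,f_2)$
accordingly.

By (F1) there is a projection of functors
$\pi:\bigotimes_jV_j^{\otimes|\mu^j|}\to K_1(V)$ with a section
$\sigma$. Since $c\ge|\mu|$, we can take for $\omega'$ the image
under $\pi$ of a tensor product of distinct basis vectors of $E$.
Then $g_{\omega'}(a)$ is the multilinear form $f_1\circ\pi$
evaluated at $|\mu|$ distinct columns of $a$. In its expression as
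a sum of products, keep only the terms which are multilinear in
these columns. We obtain
\begin{equation*}
f_1\circ\pi=\sum_lu_lv_l\, ,
\end{equation*}
with at most $2^{|\mu|}\kappa L$ terms, where $u_l$ and $v_l$ are
multilinear forms in complementary non-empty sets of arguments.
For $|\mu|=1$ the sum is empty.

Hence $f=((\sum_lu_lv_l)\circ\sigma,f_2)$ is the image of the tuple
$(f_2,u_1,v_1,\ldots)$ under a polynomial map which commutes with
pull-backs. This tuple lies in $K''(V)^*$, where $K''$ is the sum
of $K_2$ and a bounded number of tensor powers of degrees between
$1$ and $|\mu|-1$. Up to isomorphism there are finitely many
possible $K''$, and all of them precede $K$. We take for
${\mathcal L}$ the union of $\{K\}$ and of their sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Put $c=\max\{\deg K,\ r+(q+1)\hgt W\}$ and write $f=\psi(f')$ as in
Proposition \ref{regularize}. Then $\Phi(t,\ell,\psi(\cdot))$ is a
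template of type $(K',W,s,r,e)$. At $f'$ and at each $f'|_\Gamma$
it gives the same models as $\Phi$ at $f$ and at $f|_\Gamma$.
Notice that $r$ and $W$ have not changed, so Theorem
\ref{universal} applies with the same $c$. As there are finitely
many $K'$, we may assume from now on that $f$ is $c$-regular.

The variables of $Q$ are the entries of the matrices $a_j$, whose
rows are indexed by the levels. Setting the rows outside a set
$\Gamma$ to zero turns the polynomials $g_\omega$ of $f$ into
those of $f|_\Gamma$. By Lemma \ref{variables} we can fix a set
$\Gamma$ of levels, of size bounded in terms of $K$ and $c$, such
that $f|_\Gamma$ is $c$-regular. By the same lemma, every tensor
which restricts to $f|_\Gamma$ is $c$-regular.

For (b), let $\bar f$ be the pull-back of $f|_\Gamma$ along the
projection $V_\Gamma\oplus E\to V_\Gamma$. It is $c$-regular. Its
space $H$ is the tensor product of the space $H$ of $f|_\Gamma$,
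which contains the constants, with the coordinate ring of
$\Hom(E,E)$. By (F3), all the multiplicities $h_\mu$ for $\bar f$
are positive. If $\beta_{i,j}(\M(f))\ne0$ with $i\le q$, then some
$b_{i,j,\mu}$ in Equation \eqref{betti} is positive, and so
$\beta_{i,j}(\M(\bar f))\ne0$. But $\M(\bar f)$ is the image of a
map of degree at most $e$ between spaces of bounded dimension.
Theorem \ref{classical} bounds $j$.

Part (c) follows from (b) and from Theorem \ref{universal}(b).

For (a), in view of (b) it is enough to prove the following for
each $d$: the space $\I(f)_d$ equals the sum $U$ of the spaces
$\I(f|_\Sigma)_d$, taken over the sets $\Sigma\supseteq\Gamma$
with $|\Sigma\setminus\Gamma|\le d\deg W$. We have
$U\subseteq\I(f)_d$ by Equation \eqref{subtable}.

Let $\gamma_\tau:V\to V$ fix the levels in $\Gamma$ and multiply
the others by $\tau$, and put $f^0=\gamma_0^*f$. Write a non-zero
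$g\in\Sym^dW(V)$ as $g_0+\cdots+g_w$, where
$\gamma_\tau g_j=\tau^jg_j$ and $g_w\ne0$, and set $\ini g=g_w$.
For a subspace $Y$, the span $\ini Y$ of the initial forms of its
elements has the same dimension as $Y$.

Let $g\in\I(f)_d$. For $\tau\ne0$, Equation \eqref{natural} shows
that $\tau^w\gamma_\tau^{-1}g=\sum_j\tau^{w-j}g_j$ vanishes at
$\Phi_V(t,\ell,\gamma_\tau^*f)$ for all $t$ and $\ell$. This is a
polynomial identity in $\tau$, and at $\tau=0$ it gives
$\ini g\in\I(f^0)$. Both $f$ and $f^0$ are $c$-regular, so
$\I(f)_d$ and $\I(f^0)_d$ have the same dimension by Theorem
\ref{universal}(a). Therefore $\ini\I(f)_d=\I(f^0)_d$. The same
argument on $V_\Sigma$ gives
\begin{equation} \label{initial}
\ini\I(f|_\Sigma)_d=\I(f^0|_\Sigma)_d\qquad\mbox{for all }
\Sigma\supseteq\Gamma\, .
\end{equation}

The tensor $f^0$ is fixed by the torus which rescales the levels
outside $\Gamma$ independently. So $\I(f^0)_d$ is spanned by
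weight vectors of this torus. A weight vector in $\Sym^dW(V)$
involves at most $d\deg W$ levels outside $\Gamma$. By Equations
\eqref{subtable} and \eqref{initial}, each weight vector of
$\I(f^0)_d$ therefore lies in $\ini U$. We conclude that
\begin{equation*}
\dim U=\dim\ini U\ge\dim\I(f^0)_d=\dim\I(f)_d\, ,
\end{equation*}
and so $U=\I(f)_d$.
\end{proof}

\section{Common-diagonal-effect models and two-way tables} \label{common}

For two-way tables, regularity follows from a condition on ranks.

\begin{proposition} \label{ranks}
Let $D_1,\ldots,D_k$ be $I\times J$ probability tables such that
every linear combination of them, with complex coefficients not
all zero, has rank at least $2k(r+q+1)^2$. Then the Hilbert
function of $\M_r(D_1,\ldots,D_k)$ and its Betti numbers
$\beta_{i,j}$ with $i\le q$ do not depend on $D_1,\ldots,D_k$.
Each of these Betti numbers is a polynomial in $I$ and $J$.
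\end{proposition}
\begin{proof}
Put $c=r+q+1$ and $\kappa=kc^2$. By Theorem \ref{universal} it is
enough to show that the tuple is $c$-regular. The $g_\omega$ are
the $\kappa$ entries of the matrices $a_1^tD_ia_2$, and they are
bilinear in $(a_1,a_2)$. A non-trivial combination of them has
matrix $\sum_iD_i\otimes C_i$ with some $C_i\ne0$. This contains a
non-trivial combination of the $D_i$ as a submatrix, so it has
rank at least $2\kappa$.

Consider the $a_1$ for which the $\kappa$ linear forms in $a_2$
are dependent. They form a union of subspaces of codimension at
least $2\kappa$, parametrized by ${\mathbb P}^{\kappa-1}$, and so
a set of codimension larger than $\kappa$. For every other $a_1$
the solutions $a_2$ have codimension $\kappa$. Hence the zero set
has codimension $\kappa$.
\end{proof}

For instance, take a large square table with three common effects:
one on the diagonal, one just above it and one just below it. A
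non-zero combination of these tables has rank at least $I-1$. So
the model has, in each degree, as many minimal invariants as the
model with three general known tables.

The $m$-way common-diagonal-effect model with $r$ components is
$\M_r(D)$, where $D$ is the uniform distribution on the cells
$(i,\ldots,i)$ of the $I\times\cdots\times I$ table.

\begin{corollary} \label{diagonal}
For all $m$ and $r$ there is $I_0$ with the following property.
Take generators of the ideal of the $m$-way common-diagonal-effect
model with $r$ components and size $I_0$. For every $I\ge I_0$,
their images under the injections
$\{1,\ldots,I_0\}\to\{1,\ldots,I\}$ generate the ideal of the
model of size $I$.
\end{corollary}
\begin{proof}
Take $I_0=N$ from Theorem \ref{main}. Each generator in part (a)
involves at most $N$ indices, so it is supported on a subtable
which uses the same $I_0$ indices for all $m$ variables. On this
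subtable $D$ is a non-zero multiple of the diagonal table of size
$I_0$, and the multiple does not affect the image of
\eqref{mixtemplate}. The claim follows from Equation
\eqref{subtable}.
\end{proof}

\begin{remark}
For $m=2$ and $r=1$, the particular list proposed in \cite{BCR}
has to be enlarged. For $I=4$ all its members vanish at
$\mathrm{diag}(a,a,b,b)$: the terms without an off-diagonal factor
add up to Vandermonde products of three diagonal entries. Yet for
$a\ne b$ this table is not a scalar matrix plus a matrix of rank
at most one, which is a closed condition. Corollary \ref{diagonal}
shows that the principle behind that conjecture is correct:
finitely many patterns of indices give all the invariants, for any
fixed numbers of variables and of components.
\end{remark}

\end{document}
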